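\documentclass[12pt,reqno,a4paper]{amsart}
\usepackage{amsmath,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\Ent}{\operatorname{Ent}}
\let\eps\varepsilon
\allowdisplaybreaks

\begin{document}

\title[A Lindeberg--Feller Theorem for hitting times]
{A Lindeberg--Feller Theorem for the average target hitting time on a random network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For a random walk on a finite graph with independent random edge weights, let $H_j$ be the expected time to hit a vertex $j$ from the invariant measure. Assuming that $j$ carries a vanishing share of the expected total weight, we find the order of the variance of $H_j$ and a necessary and sufficient condition for a Central Limit Theorem (CLT) in two models. The first consists of inhomogeneous random graphs on $n$ vertices with edge probabilities bounded away from $1$, whose mean network has effective resistance at most a small multiple of $1/\log n$ across each edge. The second consists of i.i.d.\ uniformly elliptic conductances, taking at least three values, on an arbitrary connected graph. No spectral gap is assumed.

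On vertex-transitive graphs of degree $k$ and diameter $D$ we evaluate the condition. For non-constant i.i.d.\ uniformly elliptic conductances, the CLT holds if and only if $k+D^4/n^3\to\infty$. For percolation with $p$ bounded away from $1$, it holds whenever $kp$ exceeds a universal multiple of $\log n$.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Let $\Gamma=(V,E)$ be a connected simple graph on $n$ vertices whose edges carry independent random weights $c_e\in[0,1]$. We study a sequence of such networks with $n\to\infty$, each with a target vertex $j$, and suppress the dependence on $n$. Put $d_x=\sum_{e\ni x}c_e$ and $m=\sum_xd_x$. The random walk on the network moves from $x$ to a neighbour $y$ with probability $c_{\{x,y\}}/d_x$, and its invariant distribution is $\pi_x=d_x/m$. Write $H_{xj}$ for the expected number of steps it needs to get from $x$ to $j$, given the weights. The \emph{average target hitting time} is the random variable
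\[
H_j:=\sum_{x\in V}\pi_xH_{xj}.
\]

The \emph{mean network} has weights $\mu_e=\E c_e$. We write $\bar d_x=\E d_x$ and $\bar m=\E m$, and we let $\eps$ be the largest effective resistance, in the mean network, between the two ends of an edge of $\Gamma$. We always assume
\begin{equation}\label{eq:small}
\bar d_j/\bar m\to0 .
\end{equation}
Some condition of this kind is needed, since $H_j=1/2$ at the centre of a star for all positive weights. We treat two models.
\begin{itemize}
\item[(B)] \emph{Inhomogeneous random graphs.} The $c_e$ are Bernoulli variables with parameters $0<p_e\le\bar p$ for a fixed $\bar p<1$, and $\eps\log n\le10^{-3}$.
\item[(C)] \emph{Random conductances.} The $c_e$ are i.i.d.\ with a fixed law $\nu$ on $[\lambda,1]$, $\lambda>0$, which is not a point mass. If $\nu$ is supported on only two points, we also require $\Gamma$ to be vertex-transitive.
\end{itemize}
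Under (B) the random graph is disconnected with probability at most $n^{-100}$ (Lemma \ref{lem:good}). In that case all hitting times are defined to be $0$. We say that $H_j$ \emph{satisfies the CLT} if
\[
\widehat H_j:=\frac{H_j-\E H_j}{\sqrt{\Var H_j}}\Longrightarrow\mathcal N(0,1).
\]

For the Erd\H os--R\'enyi graph $\mathcal G(n,p)$, the asymptotics $H_j=n(1+o(1))$ were predicted in \cite{SRB} and proved for sufficiently large $p$ in \cite{LT14}; see also \cite{LRH,Syl}. L\"owe and Terveer \cite{LT21} showed that
\begin{equation}\label{eq:LT}
\sqrt{\tfrac{p}{n(1-p)}}\,(H_j-n)\Longrightarrow\mathcal N(0,1)
\end{equation}
if $p\le\bar p$ and $np\gg(\log n)^{6\xi}$ for some $\xi>1$. In \cite{LT24} they extended this to block models with blocks of equal size, under conditions which balance the degrees and bound the connections between blocks from below. Precise formulas for the individual $H_{xj}$ in random graphs of bounded diameter were found in \cite{OS,Ott,GJS}.

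In the CLTs of these papers, $H_j$ may be replaced by $m/d_j$, and the normal limit is that of the degree $d_j$. This reduction is not available for networks with a non-trivial geometry, where the fluctuations can come from edges far from $j$. Our aim is to decide when $H_j$ is asymptotically normal without such a reduction. For an edge $e=\{x,y\}$ put
\[
a_e:=\E\bigl[(H_{xj}-H_{yj})^2\bigr],\qquad a_*:=\max_{e\in E}a_e,\qquad s^2:=\sum_{e\in E}\mu_ea_e^2 .
\]

\begin{thm}\label{thm:main}
Assume \eqref{eq:small} and either {\rm(B)} or {\rm(C)}.
\begin{enumerate}
\item[(i)] $\Var H_j\asymp s^2/\bar m^2$, with constants depending only on $\bar p$ or $\nu$.
\item[(ii)] $H_j$ satisfies the CLT if and only if
\begin{equation}\label{eq:lind}
\frac1{s^2}\sum_{e:\,a_e>\eta s}\mu_ea_e^2\to0\qquad\text{for every }\eta>0 .
\end{equation}
\item[(iii)] Under {\rm(C)}, condition \eqref{eq:lind} is equivalent to $a_*/s\to0$, and for large $n$ the Wasserstein distance between $\widehat H_j$ and $\mathcal N(0,1)$ is at most $C_\nu\sqrt{a_*/s}$.
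\end{enumerate}
\end{thm}

On vertex-transitive graphs the criterion can be evaluated. For random conductances this gives a complete classification, with a threshold at diameter $n^{3/4}$.

\begin{thm}\label{thm:trans}
Let $\Gamma$ be vertex-transitive, with degree $k$ and diameter $D$.
\begin{enumerate}
\item[(i)] Under {\rm(C)}, $H_j$ satisfies the CLT if and only if
\[
k+\frac{D^4}{n^3}\to\infty .
\]
If $k$ stays bounded, then $\Var H_j\asymp n^2+D^4/n$, with constants depending on $\nu$ and the bound on $k$.
\item[(ii)] Keep each edge of $\Gamma$ independently with probability $p\le\bar p<1$, where $kp\ge4000\log n$. Then $H_j$ satisfies the CLT. Denote by $H^\circ_{xj}$ and $H^\circ_j$ the hitting times for simple random walk on $\Gamma$ itself. If moreover $H_j^\circ=o(n\sqrt{kp})$, then $(H_j-H_j^\circ)/\sigma_\circ\Rightarrow\mathcal N(0,1)$, where
\[
\sigma_\circ^2=\frac{1-p}{pk^2n^2}\sum_{\{x,y\}\in E}\Bigl(2H^\circ_{xj}+2H^\circ_{yj}-(H^\circ_{xj}-H^\circ_{yj})^2-2H^\circ_j\Bigr)^2 .
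\]
\end{enumerate}
\end{thm}

For example, with random conductances on the torus $\mathbb Z_{n_1}\times\mathbb Z_{n_2}$, $n_1\ge n_2$, the CLT holds exactly when $n_1/n_2^3\to\infty$. For the complete graph, $H_j^\circ=n+O(1)$ and $\sigma_\circ^2\sim n(1-p)/p$, so part (ii) contains \eqref{eq:LT}. Already in that case the order $\log n$ is needed for connectivity. Block models with arbitrary block sizes and edge probabilities are covered as well.

\begin{cor}\label{cor:sbm}
For every $K$ there is a constant $C_K$ with the following property. Consider a stochastic block model with at most $K$ blocks and edge probabilities at most $\bar p<1$. If \eqref{eq:small} holds and the expected number of edges across every cut is at least $C_K\log n$, then $H_j$ satisfies the CLT.
\end{cor}

The closest results outside the literature on hitting times concern effective resistances and conductances. CLTs for these on tori and boxes were proved in \cite{BSW,Nol,Ros,GN}. Rossignol \cite{Ros} also showed that the Efron--Stein inequality is sharp for the resistance of every uniformly elliptic network, and we use his comparison of first and second order influences. Stein's method enters through Chatterjee's bound \cite{Cha08}, as in \cite{GN}, combined with an operator norm estimate in the spirit of \cite{Cha09,Nol}. Our moment bounds follow Marahrens and Otto \cite{MO}, and the resistance condition in (B) comes from graph sparsification \cite{SS}. For cover times of deterministic transitive graphs, a diameter criterion for Gumbel fluctuations was found in \cite{BHT}.

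Unlike a resistance, $H_j$ is not monotone in the weights. Increasing a weight improves transport but also adds volume, and the two effects might cancel. In Section \ref{sec:var} we give a variational representation of $H_j$ and an identity which rules out such a cancellation. Section \ref{sec:diff} describes the effect of changing one or two weights, and Section \ref{sec:variance} determines the order of the variance. Theorem \ref{thm:main} is proved in Section \ref{sec:main}, where necessity rests on Cram\'er's decomposition theorem and convexity. Section \ref{sec:trans} contains the applications. Two general lemmas are proved in the Appendix.

We write $A\lesssim B$ or $A=O(B)$ if $|A|\le CB$ for all large $n$, where $C$ depends only on $\bar p$ or $\nu$ unless stated otherwise. We write $A\asymp B$ if $A\lesssim B\lesssim A$, and $\|\cdot\|_q$ for the $L^q(\P)$-norm. Standard facts on electrical networks can be found in \cite{LP}.

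\section{Variational representation of the hitting times}\label{sec:var}

This section and the next concern fixed weights which form a connected network. We identify functions on $V$ that vanish at $j$ with vectors in $\R^{V\setminus\{j\}}$. Orient each edge $e=\{x,y\}$ and put $b_e=\one_x-\one_y$ and $u_e=\one_x+\one_y$, where $\one_j$ is read as $0$. Let
\[
L=\sum_ec_eb_eb_e^{T},\qquad G=L^{-1},\qquad \En(f,f')=f\cdot Lf',\qquad\En(f)=\En(f,f).
\]
The vector $h=(H_{xj})_x$ solves $Lh=d$, where $d=\sum_ec_eu_e=(d_x)_{x\ne j}$. We abbreviate
\[
\theta_e=b_e\cdot h,\quad \ell_e=u_e\cdot h,\quad w_e=\theta_e^2+\ell_e,\quad h_*=\max_xh_x,\quad U=\sum_ec_e\theta_e^4 .
\]
Note that $\ell_e\ge\max(1,|\theta_e|)$. We have
\[
Q:=mH_j=d\cdot h=\max_f\bigl(2d\cdot f-\En(f)\bigr).
\]
Hence, for any number $t\ge0$,
\begin{equation}\label{eq:F}
F:=Q-tm=\max_f\sum_ec_e\psi_e(f),\qquad \psi_e(f):=2u_e\cdot f-(b_e\cdot f)^2-2t,
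\end{equation}
with the maximum attained at $h$. In particular, $F$ is a convex function of the weights, with partial derivatives
\[
\psi_e:=\psi_e(h)=2\ell_e-\theta_e^2-2t .
\]
Unless stated otherwise we take $t=\E Q/\bar m$, so that $\E F=0$. (For disconnected weights $Q=0$.) Trial functions which are constant off $j$ give
\begin{equation}\label{eq:Hlow}
H_j\ge(1-\pi_j)^2/\pi_j .
\end{equation}

Let $\bar L=\E L$. We call weights \emph{elliptic} if $\Lambda^{-1}\bar L\le L\le\Lambda\bar L$, where $\Lambda=4$ under (B) and $\Lambda=1/\lambda$ under (C). Under (C) we only consider weights in $[\lambda,1]^E$, and all of these are elliptic. In both models $\eps\lesssim1$. Adding a constant to a function does not change its energy, so ellipticity gives $d_x\asymp\bar d_x$ for all $x$, including $j$. By \eqref{eq:small} and \eqref{eq:Hlow}, elliptic weights satisfy $H_j\ge4$ for large $n$.

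\begin{lem}\label{lem:green}
For elliptic weights, all $x$, $e$, $f$, and $r\in\{2,4\}$:
\begin{enumerate}
\item[(a)] $d_x\gtrsim1/\eps$, $\ \max_z|(Gb_e)_z|\le b_e\cdot Gb_e\lesssim\eps$, and $\max_z(Gu_e)_z\lesssim\eps\ell_e$;
\item[(b)] $\sum_zd_z(Gb_e)_z^2\lesssim\eps\ell_e$ and $\sum_zd_z(Gu_e)_z^2\lesssim\eps\ell_e^2$;
\item[(c)] $\sum_zd_zf_z^2\le h_*\En(f)$;
\item[(d)] $\sum_zd_zh_z^r+\sum_ec_ew_e^r\lesssim\sum_ec_e\theta_e^{2r}$.
\end{enumerate}
\end{lem}

\begin{proof}
The number $b_e\cdot Gb_e$ is the effective resistance across $e$. It is $O(\eps)$ by ellipticity, and at least $1/d_x$ if $x\in e$. The function $Gb_e$ is harmonic off $e$ and vanishes at $j$, so the maximum principle bounds it by this resistance. The entries of $G$ are non-negative and $\sum_zG_{xz}d_z=h_x$. Thus $G_{xz}\le h_x/d_z\lesssim\eps h_x$, which completes (a).

Part (b) follows from (a), because $|Gb_e|\le Gu_e$ pointwise and $\sum_zd_z(Gu_e)_z=\ell_e$. The non-negative matrix $G\operatorname{diag}(d)$ has row sums $h_x$. Its spectral radius is therefore at most $h_*$, which is (c). Finally,
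\[
\sum_zd_zh_z^r=\En(h,h^r)\le r\sum_ec_e\theta_e^2\ell_e^{r-1}\quad\text{and}\quad\sum_ec_e\ell_e^r\le2^{r-1}\sum_zd_zh_z^r,
\]
so H\"older's inequality gives (d).
\end{proof}

The terms of $\psi_e$ have different signs and may cancel on individual edges. The next lemma shows that they cannot cancel on average, whatever the network.

\begin{lem}\label{lem:nocancel}
If $H_j\ge4$, then for every $t\ge0$
\[
\sum_ec_e(\theta_e^2+2t)^2\le130\sum_ec_e\psi_e^2 .
\]
\end{lem}

\begin{proof}
Let $A=\sum_xd_xh_x^2$. By the Cauchy--Schwarz inequality, $A\ge H_jQ\ge4Q$. The definitions, and the equation $Lh=d$ tested against $h$ and $h^2$, give
\[
\sum c_e\ell_e=\sum c_e\theta_e^2=Q,\qquad\sum c_e\theta_e^2\ell_e=A,\qquad\sum c_e\ell_e^2=2A-Q .
\]
In particular $\sum c_e(\ell_e-2H_j)=0$. It follows that $\sum c_e(\ell_e-2H_j)^2\le2A$ and
\[
\sum c_e\psi_e(\ell_e-2H_j)=3A-2Q-2H_jQ\ge A/2 .
\]
By the Cauchy--Schwarz inequality again, $\sum c_e\psi_e^2\ge A/8$. Since $\theta_e^2+2t=2\ell_e-\psi_e$, the left side of the claim is at most $16A+2\sum c_e\psi_e^2$.
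\end{proof}

\section{Changing one or two edges}\label{sec:diff}

Let $c,c',c''$ be elliptic weights, and put $\delta=c'-c$ and $\tilde\delta=c''-c$. A superscript $e$ means that $c_e$ has been replaced by $c_e'$. We set
\[
\varphi_e=h^e-h,\qquad\Delta_eF=F^e-F.
\]
For a second edge $g$, a superscript $g$ means that $c_g$ has been replaced by $c_g''$, and $\tilde\varphi_g=h^g-h$. We put $N_{eg}=F^{eg}-F^e-F^g+F$ for $e\ne g$, and $N_{ee}=0$. Throughout this section the modified weights are assumed to be elliptic too.

\begin{lem}\label{lem:diff}
We have $|\theta_e^e|\lesssim1+|\theta_e|$, $\ \ell_e^e\asymp\ell_e$, $\ w_e^e\asymp w_e$, and
\begin{align}
\Delta_eF&=\delta_e(\ell_e+\ell_e^e-\theta_e\theta_e^e-2t)=\delta_e\bigl(\psi_e+O(\eps w_e)\bigr),\label{eq:first}\\
N_{eg}&=2\En(\varphi_e,\tilde\varphi_g)+O\bigl(|\delta_e|(b_e\cdot\tilde\varphi_g)^2+|\tilde\delta_g|(b_g\cdot\varphi_e)^2\bigr)\qquad(e\neq g).\label{eq:second}
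\end{align}
\end{lem}

\begin{proof}
Subtracting the equations for $h$ and $h^e$ gives
\begin{equation}\label{eq:phi}
L\varphi_e=\delta_e(u_e-\theta_e^eb_e),\qquad L^e\varphi_e=\delta_e(u_e-\theta_eb_e).
\end{equation}
By Lemma \ref{lem:green}(a), the second equation gives $|\theta_e^e-\theta_e|\lesssim\eps(1+|\theta_e|)$, and then the first gives $|\ell_e^e-\ell_e|\lesssim\eps\ell_e$. As the roles of $c$ and $c^e$ can be exchanged, the first assertions follow. Also $Q^e-Q=\delta_e\ell_e^e+h\cdot L\varphi_e$, which yields \eqref{eq:first}.

Let $J(f)=\sum c_e\psi_e(f)$, so that $J(h+\varphi)=F-\En(\varphi)$. By \eqref{eq:phi},
\[
\delta_e\psi_e(h^e+\tilde\varphi_g)=\delta_e\psi_e(h^e)+2\En(\varphi_e,\tilde\varphi_g)-\delta_e(b_e\cdot\tilde\varphi_g)^2,
\]
and likewise with the two edges exchanged. For $f_0=h+\varphi_e+\tilde\varphi_g$ we obtain
\[
J^{eg}(f_0)-F^e-F^g+F=2\En(\varphi_e,\tilde\varphi_g)-\delta_e(b_e\cdot\tilde\varphi_g)^2-\tilde\delta_g(b_g\cdot\varphi_e)^2 .
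\]
Moreover $F^{eg}-J^{eg}(f_0)=v\cdot G^{eg}v$, where
\[
v=L^{eg}f_0-d^{eg}=\delta_e(b_e\cdot\tilde\varphi_g)b_e+\tilde\delta_g(b_g\cdot\varphi_e)b_g .
\]
Lemma \ref{lem:green}(a) now gives \eqref{eq:second}.
\end{proof}

For $B\subset E$ put $M_B=t+h_*+\max_{e\in B}\theta_e^2$, and let $M=M_E$.

\begin{lem}\label{lem:hess}
\begin{enumerate}
\item[(a)] $\sum_{e,g}N_{eg}^2\lesssim\eps\sum_e(|\delta_e|+|\tilde\delta_e|)w_e^2$.
\item[(b)] Under {\rm(C)}, the matrix $N$ has operator norm $\|N\|_{\rm op}\lesssim M$.
\item[(c)] Under {\rm(C)}, $\sum_{g\in B}N_{eg}^2\lesssim M(M_B+M_B^e)$ for all $e$ and $B$.
\end{enumerate}
\end{lem}

\begin{proof}
Since $|\delta_e|\le c_e+c_e'$, ellipticity gives
\begin{equation}\label{eq:dom}
\sum_e|\delta_e|(b_e\cdot f)^2\lesssim\En(f),\qquad\sum_e|\delta_e|(u_e\cdot f)^2\lesssim\sum_zd_zf_z^2 .
\end{equation}
By \eqref{eq:phi} and Lemma \ref{lem:green}(a),(b),
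\begin{equation}\label{eq:phibound}
\En(\varphi_e)\lesssim\eps|\delta_e|w_e,\qquad\sum_zd_z\varphi_e(z)^2\lesssim\eps|\delta_e|w_e^2 .
\end{equation}
The same bounds hold with tildes.

(a) Using \eqref{eq:phi} for both edges, we get
\[
\En(\varphi_e,\tilde\varphi_g)^2\lesssim|\delta_e|(u_e\cdot\tilde\varphi_g)^2+|\delta_e\tilde\delta_g|\Bigl(w_e(u_g\cdot Gb_e)^2+(w_e^2+w_g^2)(b_g\cdot Gb_e)^2\Bigr).
\]
The sum of the first term over $e$ is $O(\eps|\tilde\delta_g|w_g^2)$ by \eqref{eq:dom} and \eqref{eq:phibound}. For the other terms we use
\begin{equation}\label{eq:rows}
\sum_g|\tilde\delta_g|(u_g\cdot Gb_e)^2\lesssim\eps\ell_e,\qquad\sum_g|\tilde\delta_g|(b_g\cdot Gb_e)^2\lesssim\eps,
\end{equation}
and their analogues for $\delta$. These follow from \eqref{eq:dom} and Lemma \ref{lem:green}. The first error term in \eqref{eq:second} satisfies
\[
\sum_e\delta_e^2(b_e\cdot\tilde\varphi_g)^4\lesssim\En(\tilde\varphi_g)^2\lesssim\eps|\tilde\delta_g|w_g^2,
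\]
and the second is symmetric.

(b) By \eqref{eq:phi} and Lemma \ref{lem:green}(c),
\begin{equation}\label{eq:bessel}
\sum_{e\in B}\En(\varphi_e,f)^2\lesssim\sum_{e\in B}\Bigl((u_e\cdot f)^2+(1+\theta_e^2)(b_e\cdot f)^2\Bigr)\lesssim M_B\,\En(f),
\end{equation}
and likewise for $\tilde\varphi$. By duality, the maps $\xi\mapsto\sum\xi_e\varphi_e$ and $\xi\mapsto\sum\xi_g\tilde\varphi_g$ have norm $O(\sqrt M)$ from $\ell^2(E)$ to the energy space. So the matrix $(\En(\varphi_e,\tilde\varphi_g))_{e,g}$ has norm $O(M)$, also after its diagonal is deleted.

The non-negative matrix $((b_e\cdot\tilde\varphi_g)^2)_{e,g}$ has column sums $O(M)$ by \eqref{eq:phibound}. Its row sums are $O(M)$ by \eqref{eq:bessel} with $f=Gb_e$. Schur's test bounds the error terms in \eqref{eq:second}.

(c) By \eqref{eq:bessel}, $\sum_{g\in B}\En(\varphi_e,\tilde\varphi_g)^2\lesssim M_BM$ and $\sum_{g\in B}(b_e\cdot\tilde\varphi_g)^4\lesssim M_B^2$. The numbers $(b_g\cdot\varphi_e)^2=(\theta_g^e-\theta_g)^2$, $g\in B$, are $O(M_B+M_B^e)$, and their sum is $O(M)$.
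\end{proof}

Under (C) the error in \eqref{eq:first} need not be small, so we need a version of Lemma \ref{lem:nocancel} for finite differences. Let $\Var_e$ be the variance with respect to $c_e\sim\nu$ alone, and put
\[
Z=\sum_e(w_e+t)^2 .
\]

\begin{lem}\label{lem:lower}
Assume {\rm(C)}. There is a constant $C_0$ such that, for $\delta_e\ne0$,
\begin{equation}\label{eq:onesided}
-\Delta_eF/\delta_e\ge\lambda\theta_e^2+2t-C_0\ell_e .
\end{equation}
Furthermore, $\sum_e\Var_eF\asymp Z$ for all weights in the support of $\nu^{\otimes E}$.
\end{lem}

\begin{proof}
Let $R=b_e\cdot Gb_e\le1/c_e$. By \eqref{eq:phi}, $(1+\delta_eR)\theta_e^e=\theta_e+O(1)$, and $1+\delta_eR\in[\lambda,1/\lambda]$. Together with \eqref{eq:first} this gives \eqref{eq:onesided}. The bound $\sum\Var_eF\lesssim Z$ also follows from \eqref{eq:first}. It remains to prove the reverse bound.

Suppose that the support of $\nu$ has at least three points. Regard $F$ and $h$ as functions of $c_e\in[\lambda,1]$, with derivatives denoted by primes. Then $Lh'=u_e-\theta_eb_e$ and $Lh''=-2(b_e\cdot h')b_e$. Hence
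\[
F'=\psi_e,\qquad F''=2\En(h'),\qquad F'''=-6(b_e\cdot h')^2 .
\]
Thus $|F'''|\le3F''/\lambda$, and $\max F''\lesssim\min F''$ by Gronwall's lemma. Fix three disjoint closed intervals of positive $\nu$-measure, and let $y_1,y_2,y_3$ be points in them. The mean value theorem for first and second divided differences gives
\[
\max|F'|\lesssim|F(y_1)-F(y_2)|+|F(y_2)-F(y_3)| .
\]
Squaring and integrating over the $y_i$ yields $\psi_e^2\lesssim\Var_eF$. Lemmas \ref{lem:nocancel} and \ref{lem:green}(d) finish this case.

Now let $\nu$ have two support points, so that $\Gamma$ is vertex-transitive. Since $Q=\max_{f\ge0}(d\cdot f)^2/\En(f)$, we have $H_j\asymp H_j^\circ$ for all weights. Thus $t\asymp H_j^\circ\ge n-2$, by \eqref{eq:Hlow}. In the unweighted graph, the commute time between a given vertex and a uniformly chosen one has mean $2H_j^\circ$, by transitivity. By the triangle inequality, all commute times there are at most $4H_j^\circ$. The commute time identity then gives $h_*\lesssim t$ for all weights.

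Let $\gamma=1/(4C_0)$, and let $E_0$ be the set of edges with an endpoint at which $h\le\gamma t$. For $e\in E_0$ we have $\ell_e\le2\gamma t+|\theta_e|$, so the right side of \eqref{eq:onesided} is at least $\lambda\theta_e^2/2+t$ for large $n$. Therefore
\[
\sum_{e\in E_0}\Var_eF\gtrsim t\sum_{e\in E_0}\theta_e^2\ge t\,\En(h,h\wedge\gamma t)=t\sum_xd_x(h_x\wedge\gamma t)\gtrsim tQ\gtrsim t^2m .
\]
For every edge, \eqref{eq:onesided} and $h_*\lesssim t$ give $(w_e+t)^2\lesssim\Var_eF+t^2$. Summing over $e$ completes the proof.
\end{proof}

\section{The order of the variance}\label{sec:variance}

We return to random weights. Let $\Omega$ be the event that $|m-\bar m|\le\bar m^{2/3}$ and, under (B), that $\frac12\bar L\le L\le2\bar L$.

\begin{lem}\label{lem:good}
For large $n$, $\P(\Omega^c)\le n^{-100}$. On $\Omega$ the weights are elliptic, and they remain so if up to two of them are changed.
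\end{lem}

\begin{proof}
Since $\bar m\ge n/\eps\gtrsim n$, Chernoff's inequality handles $m$. Under (B), the independent positive semidefinite matrices $c_e\bar L^{-1/2}b_eb_e^T\bar L^{-1/2}$ have norm at most $\eps$, and their means sum to the identity. By the matrix Chernoff inequality \cite[Theorem 1.1]{Tro}, their sum has an eigenvalue outside $[\frac12,2]$ with probability at most $2ne^{-1/(8\eps)}\le2n^{-124}$. The last assertion follows from $b_eb_e^T\le\eps\bar L$ under (B), and it is trivial under (C).
\end{proof}

Put $S=\E U$ and $\sigma^2=\Var F$. By Lemma \ref{lem:green}(d), $U\gtrsim\bar m$ on $\Omega$. Hence $S\gtrsim\bar m$ and $\eps S\gtrsim1$. All hitting times are $O(n^3)$ in every realization. Thus $\Omega^c$, for the weights or for an independent copy, contributes $O(n^{-50})$ to the expectations below. We drop these contributions without further comment.

Let $F=\sum_{\emptyset\ne A\subset E}F_A$ be the Hoeffding decomposition. In Section \ref{sec:diff} take $c'=c''$ to be an independent copy of $c$. Then
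\begin{equation}\label{eq:hoeff}
\sum_{A\ni e}\E F_A^2=\E\Var_eF=\tfrac12\E(\Delta_eF)^2,\qquad\sum_{A\ni e,g}\E F_A^2=\tfrac14\E N_{eg}^2\quad(e\ne g).
\end{equation}
Set $I_1=\sum_A|A|\,\E F_A^2$ and $I_2=\sum_A|A|(|A|-1)\E F_A^2$.

\begin{lem}\label{lem:S}
\begin{enumerate}
\item[(a)] $\sum_e\mu_e\E(w_e+t)^2\asymp S$.
\item[(b)] $t^2+\E h_*^2=o(S)$.
\item[(c)] $I_1\asymp S$, $\ I_2\lesssim\eps S$, and $\sigma^2\asymp S$.
\end{enumerate}
\end{lem}

\begin{proof}
The Cauchy--Schwarz inequality gives $t^2\bar m\le\E\sum d_xh_x^2\lesssim S$. By Lemma \ref{lem:green}(d), $\E\sum c_ew_e^2\asymp S$. Here $c_e$ may be replaced by $\mu_e$, because changing $c_e$ alters $w_e$ by at most a bounded factor (Lemma \ref{lem:diff}). This proves (a) and $t^2=o(S)$.

Under (B), Lemma \ref{lem:green} gives $h_*^2\lesssim\eps\sum d_xh_x^2\lesssim\eps U$ on $\Omega$, and $\eps\to0$. Under (C), let $V_0=\{x:h_x>h_*/2\}$ and $m_0=\sum_{x\in V_0}d_x$. From a vertex where $h$ is maximal, the expected exit time from $V_0$ is at least $h_*/2$. It is also at most $m_0$ times the resistance from that vertex to $V\setminus V_0$, hence $O(m_0^2)$. So $U\gtrsim m_0h_*^2\gtrsim h_*^{5/2}$. As $U\gtrsim n$, we get $h_*^2\lesssim n^{-1/5}U$. This proves (b).

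The bound on $I_2$ follows from Lemma \ref{lem:hess}(a) and part (a), since $\E[\,|\delta_e|\mid c\,]\le c_e+\mu_e$. Under (C), $I_1\asymp S$ follows from Lemma \ref{lem:lower}. Under (B), let $\partial_eF=F|_{c_e=1}-F|_{c_e=0}$. Then
\[
I_1=\sum_e(1-p_e)\,\E\bigl[c_e(\partial_eF)^2\bigr],
\]
and $\partial_eF=\psi_e+O(\eps w_e)$ on $\Omega$. Since $\eps\to0$, Lemma \ref{lem:nocancel} gives $I_1\asymp S$. In both models $\sigma^2\le I_1$, while $I_1^2\le\sigma^2(I_1+I_2)$ by the Cauchy--Schwarz inequality. Hence $\sigma^2\asymp S$.
\end{proof}

It remains to compare $S$ with $s^2$. Under (C) we use a reverse H\"older inequality.

\begin{lem}\label{lem:moments}
Assume {\rm(C)} and let $r\in\{2,4\}$. Then $\sum_e\E w_e^r\lesssim\sum_ea_e^r$. Moreover, for each $\eta>0$ there is a constant $C_\eta$ such that for all $B\subset E$
\[
\sum_{e\in B}\E\theta_e^{2r}\le C_\eta\sum_{e\in B}a_e^r+\eta\sum_{e\in E}a_e^r .
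\]
\end{lem}

\begin{proof}
Let $\osc_g$ denote the oscillation as $c_g$ ranges over $[\lambda,1]$. By \eqref{eq:phi},
\[
\osc_g\theta_e\lesssim|u_g\cdot Gb_e|+\sqrt{w_g}\,|b_g\cdot Gb_e| .
\]
Under (C), \eqref{eq:rows} holds with $|\tilde\delta_g|$ replaced by $1$. Thus
\[
\sum_g(\osc_g\theta_e)^2\lesssim\ell_e+\sum_g(b_g\cdot Gb_e)^2w_g,
\]
and the symmetric matrix $((b_g\cdot Gb_e)^2)_{e,g}$ has bounded row sums. By Jensen's inequality and Lemma \ref{lem:green}(d),
\[
\sum_e\Bigl(\sum_g(\osc_g\theta_e)^2\Bigr)^r\lesssim\sum_ew_e^r\lesssim\sum_e\theta_e^{2r}.
\]
Applying Lemma \ref{lem:MO} to each $\theta_e$, we obtain for every $\eta>0$
\[
\sum_{e\in B}\E\theta_e^{2r}\le C_\eta\sum_{e\in B}a_e^r+\eta\sum_{e\in E}\E\theta_e^{2r}.
\]
The choice $B=E$, $\eta=1/2$ gives the first claim. Inserting it into the last term gives the second.
\end{proof}

\begin{prop}\label{prop:var}
In both models $\sigma^2\asymp S\asymp s^2$. Furthermore $\bar m^2\Var H_j\sim\sigma^2$, and
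\begin{equation}\label{eq:HF}
\bigl\|\widehat H_j-F/\sigma\bigr\|_2\lesssim\bar m^{-1/3}.
\end{equation}
\end{prop}

\begin{proof}
Lemma \ref{lem:S}(a) gives $s^2\lesssim S$. Under (C) the reverse bound follows from Lemma \ref{lem:moments}. Under (B), put $\alpha_e=\E\,\partial_eF$. The linear part of the Hoeffding decomposition is $F_1=\sum_e\alpha_e(c_e-p_e)$. By Lemma \ref{lem:S}(c) and \eqref{eq:first},
\begin{equation}\label{eq:linear}
\E(F-F_1)^2\le I_2=o(\sigma^2),\qquad|\alpha_e+a_e|\lesssim\eps a_e+\E\ell_e+t .
\end{equation}
Let $f=\E h$ and $\Sigma=\sum_x\bar d_xf_x^2$. Then $t\bar m=\E Q\lesssim\sum\bar d_xf_x\le\sqrt{\bar m\Sigma}$. Therefore
\[
S\lesssim\E F_1^2\lesssim s^2+\Sigma+t^2\bar m\lesssim s^2+\Sigma .
\]
Since $|b_e\cdot f|\le\sqrt{a_e}$, we have on $\Omega$
\[
\Sigma\lesssim\sum_xd_xf_x^2=\En(h,f^2)\le\sum_ec_e|\theta_e|\sqrt{a_e}\,(u_e\cdot f).
\]
Take expectations and apply H\"older's inequality with exponents $4,4,2$. This gives $\Sigma\lesssim S^{1/4}s^{1/2}\Sigma^{1/2}$. Hence $S\lesssim s^2+s\sqrt S$, and so $S\lesssim s^2$.

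Finally, on $\Omega$ we have $\bar m(H_j-t)=F\bar m/m=F(1+O(\bar m^{-1/3}))$. This implies the remaining assertions.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:main}

Part (i) is contained in Proposition \ref{prop:var}. By \eqref{eq:HF}, we may replace $\widehat H_j$ by $W:=F/\sigma$ in part (ii).

\subsection{Inhomogeneous random graphs}
By \eqref{eq:linear}, $W$ differs by $o(1)$ in $L^2$ from the sum of the independent centred variables $\xi_e=\alpha_e(c_e-p_e)/\sigma$. We have $|c_e-p_e|\le1$, and $c_e-p_e\ge1-\bar p$ with probability $p_e$. Lindeberg's condition for the $\xi_e$ is therefore equivalent to \eqref{eq:lind} with $|\alpha_e|$ in place of $a_e$ in the sum. By \eqref{eq:linear} and Lemma \ref{lem:S}(b), $\alpha_e+a_e=o(a_e+s)$ uniformly in $e$. So Lindeberg's condition is equivalent to \eqref{eq:lind} itself, which proves sufficiency.

Conversely, suppose that the CLT holds. If $\max_e\E\xi_e^2$ did not tend to $0$, Lemma \ref{lem:cramer} would produce a sequence of two-valued variables with a non-degenerate normal limit. This is impossible, so $\max_e\E\xi_e^2\to0$. Feller's converse to Lindeberg's theorem now yields \eqref{eq:lind}.

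\subsection{Random conductances: sufficiency}
Since $\mu_e$ is a positive constant, \eqref{eq:lind} is equivalent to $a_*/s\to0$. We prove the Wasserstein bound in (iii). As $(a_*/s)^{1/2}\ge\bar m^{-1/4}$, it suffices by \eqref{eq:HF} to do so for $W$.

Let $c'$ be an independent copy of $c$. For $A\subset E$, let $c^A$ agree with $c'$ on $A$ and with $c$ elsewhere. Put
\[
X_e=\Delta_eF,\qquad X'_e=F(c^{A\cup\{e\}})-F(c^{A\setminus\{e\}}),\qquad T_A=\sum_{e\in E}X_eX'_e .
\]
Let $T$ be half the average of $T_A$ over the random set $A$ that contains each edge independently with a common probability, chosen uniformly from $[0,1]$. Chatterjee's theorem \cite[Theorem 2.2]{Cha08}, with its coefficients written as beta integrals, bounds the Wasserstein distance between $W$ and $\mathcal N(0,1)$ by
\begin{equation}\label{eq:stein}
\frac{\sqrt{\Var T}}{\sigma^2}+\frac1{2\sigma^3}\sum_e\E|X_e|^3 .
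\end{equation}

Fix $A$. We apply the Efron--Stein inequality to $T_A$ as a function of the independent pairs $(c_g,c_g')$. Let $(c'',c''')$ be an independent copy of $(c,c')$. Replacing the $g$-th pair by $(c_g'',c_g''')$ changes the vector $X$ by the $g$-th column $P_g$ of a matrix $P$. Off the diagonal, $P$ agrees with the matrix $N$ of Section \ref{sec:diff}, and $|P_{gg}|\lesssim w_g+t$ by \eqref{eq:first}. Lemma \ref{lem:hess} thus gives
\[
\|P\|_{\rm op}\lesssim M,\qquad|X|^2+\sum_g|P_g|^2\lesssim Z .
\]
Up to deterministic signs, $X'$ is the vector $X$ computed from the pair $(c^A,c^{E\setminus A})$, which has the law of $(c,c')$. So $X'$ and the corresponding matrix $P'$ satisfy the same bounds, with a pair $(M',Z')$ distributed as $(M,Z)$. We conclude that
\begin{equation}\label{eq:TA}
\begin{split}
\Var T_A&\le\tfrac12\,\E\sum_g\bigl(P_g\cdot X'+X\cdot P_g'+P_g\cdot P_g'\bigr)^2\\
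&\lesssim\E\bigl[M^2Z'+(M')^2Z\bigr]\lesssim\|M\|_4^2\,\|Z\|_2 .
\end{split}
\end{equation}

We have $t\lesssim\E h_*$ and $h_*\le\max_ew_e$. Lemma \ref{lem:moments} therefore gives
\begin{equation}\label{eq:M}
\|M\|_4^2\lesssim\Bigl(\sum_ea_e^4\Bigr)^{1/2}\lesssim a_*s\lesssim s^2 .
\end{equation}
To bound $Z$, take $A=\emptyset$. By Lemma \ref{lem:lower}, $\E[T_\emptyset\mid c]\ge\sum_e\Var_eF\gtrsim Z$, while $\E T_\emptyset=2I_1\lesssim s^2$. Hence \eqref{eq:TA} gives
\[
\|Z\|_2\lesssim\|T_\emptyset\|_2\lesssim s^2+s\|Z\|_2^{1/2},
\]
so that $\|Z\|_2\lesssim s^2$. Consequently,
\[
\Var T\le\max_A\Var T_A\lesssim a_*s^3,\qquad\sum_e\E|X_e|^3\lesssim\E[MZ]\lesssim\sqrt{a_*s}\,s^2 .
\]
Inserting these bounds into \eqref{eq:stein} proves (iii), and with it sufficiency.

\subsection{Random conductances: necessity}
Suppose that $W\Rightarrow\mathcal N(0,1)$, but that $a_*/s$ is bounded away from $0$ along a subsequence. We split $W$ into two independent parts and show that the part containing the influential edges cannot become normal.

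\emph{Step 1: the influential edges.} Let $q_e=\E(w_e+t)^2/\sigma^2$, so that $\sum_eq_e\lesssim1$. List the edges as $e_1,e_2,\dots$ in order of decreasing $q_e$. Along a further subsequence, $q_{e_i}\to\beta_i$ for every $i$, with $\sum\beta_i<\infty$. Choose $K_n\to\infty$ so slowly that $K_n<|E|$ and $\sum_{i\le K_n}|q_{e_i}-\beta_i|\to0$. For $B=\{e_i:i>K_n\}$ we then have
\begin{equation}\label{eq:gap}
\lim_{K\to\infty}\limsup_{n\to\infty}\sum_{K<i\le K_n}q_{e_i}=0,\qquad\max_{g\in B}q_g\to0 .
\end{equation}
Since $a_g^2\le\sigma^2q_g$, Lemma \ref{lem:moments} with arbitrarily small $\eta$ gives $\sum_{g\in B}\E\theta_g^8=o(s^4)$. Together with Lemma \ref{lem:S}(b), this shows $\|M_B\|_2=o(s)$.

\emph{Step 2: independence.} Let $Y$ and $Y'$ be the conditional expectations of $W$ given the weights on $E\setminus B$ and on $B$, respectively. They are independent. The difference $W-Y-Y'$ consists of the Hoeffding components whose index set meets both $B$ and $E\setminus B$. For fixed $K$, \eqref{eq:hoeff} and Lemma \ref{lem:hess}(c) give
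\begin{align*}
\E(W-Y-Y')^2&\lesssim\sum_{K<i\le K_n}q_{e_i}+\sigma^{-2}\sum_{i\le K}\sum_{g\in B}\E N_{e_ig}^2\\
&\lesssim\sum_{K<i\le K_n}q_{e_i}+K\sigma^{-2}\|M\|_2\|M_B\|_2 .
\end{align*}
By \eqref{eq:M} and Step 1, $\E(W-Y-Y')^2\to0$.

Let $e$ be an edge with $a_e=a_*$. Then $q_e$ is bounded away from $0$, so $e\notin B$ for large $n$. Since $\E[\delta_e^2\mid c]$ is at least the variance of $\nu$, \eqref{eq:onesided} gives
\[
a_*^2\le\E\theta_e^4\lesssim\E(\Delta_eF)^2+\E h_*^2\le2\sigma^2\,\E Y^2+o(\sigma^2).
\]
So $\E Y^2$ is bounded away from $0$. By Lemma \ref{lem:cramer}, along a further subsequence $Y$ converges to a normal law of variance $v>0$.

\emph{Step 3: the lower tail.} By \eqref{eq:F}, $Y$ is a smooth convex function of $y=(c_{e_i})_{i\le K_n}\in[\lambda,1]^{K_n}$. Its partial derivatives $Y_i=\E[\psi_{e_i}\mid y]/\sigma$ satisfy $\E Y_i^2\lesssim q_{e_i}$. Fix $\eta>0$ with $8\eta^2<v$. By \eqref{eq:gap} and Markov's inequality, there are constants $K$ and $R$ such that, for large $n$, the set
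\[
\mathcal A=\Bigl\{x:\ Y(x)\ge-R,\ \ \sum_{i\le K}|Y_i(x)|\le R,\ \ \sum_{i>K}Y_i(x)^2\le\eta^2\Bigr\}
\]
has probability greater than $1/2$. As is usual for lower tails of convex functions, we pass to a supremum of tangent planes:
\[
\Phi(y)=\sup_{x\in\mathcal A}\sum_{i>K}Y_i(x)(y_i-x_i).
\]
The function $\Phi$ is convex and $\eta$-Lipschitz. It is non-negative on $\mathcal A$, so its median is non-negative. Convexity of $Y$ gives $Y\ge\Phi-2R$ everywhere.

By Talagrand's inequality \cite[Theorem 6.6]{Tal}, a convex $\eta$-Lipschitz function of independent variables in $[-1,1]$ deviates from its median by $z$ or more with probability at most $4e^{-z^2/(16\eta^2)}$. Hence
\[
\P(Y<-2R-z)\le4e^{-z^2/(16\eta^2)}\qquad\text{for all }z>0 .
\]
This bound passes to the limit law. As $z\to\infty$, it contradicts the tail of a normal law with variance $v>8\eta^2$. The proof of Theorem \ref{thm:main} is complete.\qed

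\section{Proof of Theorem \ref{thm:trans} and Corollary \ref{cor:sbm}}\label{sec:trans}

Let $\Gamma$ be vertex-transitive with i.i.d.\ weights of mean $\mu$. Put $\bar d=k\mu$, so that $\bar m=n\bar d$. Condition \eqref{eq:small} holds automatically.

\begin{lem}\label{lem:translow}
We have $\eps\le4/\bar d$. For elliptic weights,
\[
\max_e|\theta_e|\lesssim n,\qquad\sum_{e\ni j}c_e|\theta_e|\gtrsim n\bar d,\qquad U\gtrsim n^4\bar d\Bigl(1+\frac{D^4}{n^3}\Bigr).
\]
\end{lem}

\begin{proof}
In the unweighted graph, the trial function $\one_x-\one_y$ on $V$ gives the familiar lower bound $2/(k+1)$ for the resistance across an edge $\{x,y\}$. By Foster's theorem and transitivity, the resistances across the $k$ edges at a vertex sum to $2(n-1)/n$. Each of them is thus at most $2-2\frac{k-1}{k+1}\le\frac4k$. This bounds $\eps$. By Lemma \ref{lem:green}(a), $|\theta_e|=|d\cdot Gb_e|\lesssim\eps\bar m\lesssim n$.

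For an integer $0\le r<D/2$, the ball of radius $r$ around $j$ contains at most $n/2$ vertices. Let $\Pi_r$ be the set of edges leaving it, and let $c(\Pi_r)$ be their total weight. Summing $Lh=d$ over the complement of the ball gives $\sum_{\Pi_r}c_e|\theta_e|\gtrsim\bar m$. By H\"older's inequality,
\[
\sum_{e\in\Pi_r}c_e\theta_e^4\gtrsim\bar m^4\,c(\Pi_r)^{-3}.
\]
The case $r=0$ gives the second claim and $U\gtrsim n^4\bar d$. The sets $\Pi_r$ are disjoint, so $\sum_rc(\Pi_r)\lesssim\bar m$. Summing over $r$ and using convexity gives $U\gtrsim\bar mD^4$.
\end{proof}

For bounded degree this lower bound is sharp.

\begin{prop}\label{prop:transup}
Assume {\rm(C)} and let $k$ be bounded. Then $s^2\lesssim n^4(1+D^4/n^3)$, with a constant that may depend on the bound on $k$.
\end{prop}

\begin{proof}
In this proof functions need not vanish at $j$. We write $\nabla_ef=f_x-f_y$ for $e=\{x,y\}$, and $\En(f)=\sum c_e(\nabla_ef)^2$. Every orbit of edges under the automorphism group covers $V$, and so has at least $n/2$ elements.

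\emph{Step 1: volume growth.} Let $\beta(r)$ be the size of a ball of radius $r$. Tessera and Tointon \cite[Theorem 1.12(ii)]{TT} proved that there are absolute constants $\eta_0,C>0$ such that, in a connected vertex-transitive graph, $\beta(r)\le\eta_0r^2$ implies $\beta(r')\le C(r'/r)\beta(r)$ for all $r'\ge r$. Taking $r'=D$, we obtain for integers $1\le r\le D$
\[
\frac1{\beta(r)}\lesssim\omega(r):=\frac1{r^2}+\frac D{nr}.
\]

\emph{Step 2: the heat kernel.} Run the walk in continuous time at rate one. Let $\rho_\tau(x,z)$ be its transition probability from $x$ to $z$ in time $\tau$, divided by $d_z$, minus $1/m$. We claim that there is a constant $\gamma>0$ such that, for all weights and all $x$,
\begin{equation}\label{eq:heat}
\rho_\tau(x,x)\lesssim\kappa(\tau):=\min\{1,\omega(\sqrt\tau)\}\,e^{-\gamma\tau/D^2}.
\end{equation}
We use Nash's method with the averaging argument of \cite{CSC}. Let $f^{(r)}_x$ be the average of $f$ over the ball of radius $r$ around $x$. Join each ordered pair of vertices at distance at most $r$ by a uniformly chosen geodesic. The expected number of these paths through an edge is constant on orbits, and hence at most $2r\beta(r)$. Therefore
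\[
\sum_x(f_x-f^{(r)}_x)^2\le2r^2\sum_e(\nabla_ef)^2,\qquad\sum_x(f^{(r)}_x)^2\le\frac1{\beta(r)}\Bigl(\sum_x|f_x|\Bigr)^2 .
\]

Apply this to $f=\rho_\tau(x,\cdot)$, for which $\sum d_zf_z=0$ and $\sum|f_z|\lesssim1$. The function $y(\tau)=\rho_{2\tau}(x,x)=\sum d_zf_z^2$ is bounded and satisfies $y'=-2\En(f)$. Since $f^{(D)}$ is constant, $y\lesssim-D^2y'$. Combining these facts with Step 1, we get a constant $C_1$ such that
\[
y\le-C_1r^2y'+C_1\omega(r)\qquad\text{for all real }r>0 .
\]
Integration over $[\tau,2\tau]$ with $r^2=\tau/(3C_1)$ gives $y(2\tau)\le e^{-3}y(\tau)+O(\omega(\sqrt\tau))$. As $\omega(\sqrt\tau)\le2\omega(\sqrt{2\tau})$, iteration from $\tau\le1$ yields $y(\tau)\lesssim\omega(\sqrt\tau)$. The inequality $y\lesssim-D^2y'$ supplies the exponential factor in \eqref{eq:heat}.

\emph{Step 3: gradients.} The spectral theorem gives $\En(\rho_\tau(z,\cdot))\le\rho_\tau(z,z)/\tau$. Hence, for every $z$,
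\begin{equation}\label{eq:grad2}
\sum_e\bigl(\nabla_e\rho_\tau(z,\cdot)\bigr)^2\lesssim\kappa(\tau)/\tau .
\end{equation}
For a single edge we use the symmetry of the law, following Delmotte and Deuschel \cite{DD}. By the semigroup property and the Cauchy--Schwarz inequality,
\[
\bigl(\nabla_e\rho_\tau(j,\cdot)\bigr)^2\le\rho_\tau(j,j)\,\Xi_e,\qquad\Xi_e:=\sum_zd_z\bigl(\nabla_e\rho_{\tau/2}(z,\cdot)\bigr)^2 .
\]
By \eqref{eq:grad2}, $\sum_e\Xi_e\lesssim n\kappa(\tau/2)/\tau$. Since $\E\,\Xi_e$ is constant on orbits, it is $O(\kappa(\tau/2)/\tau)$. So $\E(\nabla_e\rho_\tau(j,\cdot))^2\lesssim\kappa(\tau/2)^2/\tau$ for each $e$. Combining this with \eqref{eq:grad2}, we get
\[
\sum_e\Bigl(\E\bigl(\nabla_e\rho_\tau(j,\cdot)\bigr)^2\Bigr)^2\lesssim\frac{\kappa(\tau/2)^3}{\tau^2}.
\]

The spectral formula for hitting times \cite[Theorem 3.1]{Lov} can be written as
\[
h_x=m\int_0^\infty\bigl(\rho_\tau(j,j)-\rho_\tau(j,x)\bigr)\,d\tau .
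\]
Since $m\lesssim n$, Minkowski's inequality in $\ell^4(E;L^2(\P))$ gives
\begin{align*}
\frac{\sqrt s}{n}&\lesssim\int_0^\infty\kappa(\tau)^{3/4}\,\frac{d\tau}{\sqrt\tau}\\
&\le\int_0^\infty\min\{1,\tau^{-3/4}\}\frac{d\tau}{\sqrt\tau}+\Bigl(\frac Dn\Bigr)^{3/4}\int_0^\infty\tau^{-7/8}e^{-3\gamma\tau/(4D^2)}\,d\tau
\lesssim1+\frac D{n^{3/4}} .\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:trans}]
In part (ii), Lemma \ref{lem:translow} gives $\eps\log n\le10^{-3}$, so (B) holds. In both parts, Lemma \ref{lem:translow} and Proposition \ref{prop:var} give
\[
a_*\lesssim n^2,\qquad s^2\gtrsim n^4\bar d\,(1+D^4/n^3).
\]
Thus $a_*/s\to0$ in part (ii), and also in part (i) if $k+D^4/n^3\to\infty$. Theorem \ref{thm:main} yields the CLT in these cases.

Assume (C) and let $k$ be bounded. Then $s^2\asymp n^4(1+D^4/n^3)$ by Proposition \ref{prop:transup}, which gives the order of the variance. The second estimate of Lemma \ref{lem:translow} shows that $a_*\gtrsim n^2$. So $a_*/s$ is bounded away from $0$ along any subsequence on which $k+D^4/n^3$ is bounded. By Theorem \ref{thm:main}, the CLT then fails.

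It remains to prove the explicit normalization in (ii). Let a superscript $\circ$ refer to the mean network, whose hitting times are those of $\Gamma$. Use \eqref{eq:F} with $t=H_j^\circ$ and expand around $h^\circ$. Since $\sum_e\psi_e^\circ=0$ and $\sum_e(u_e-\theta_e^\circ b_e)=0$, we have on $\Omega$
\[
m(H_j-H_j^\circ)=\sum_e(c_e-p)\psi_e^\circ+v\cdot Gv,\qquad v=\sum_e(c_e-p)(u_e-\theta_e^\circ b_e).
\]
The first sum has variance $\bar m^2\sigma_\circ^2$, and $\bar m^2\sigma_\circ^2\gtrsim U^\circ\gtrsim n^4kp$ by Lemmas \ref{lem:nocancel} and \ref{lem:translow}. Its terms are $O(n^2)$, because $|\theta_e^\circ|\lesssim n$ and hence $h_*^\circ\lesssim nD$. So it is asymptotically normal by Lindeberg's theorem. By Lemma \ref{lem:green}(a) for the mean network,
\[
\E[v\cdot Gv;\Omega]\le2\,\E[v\cdot\bar L^{-1}v]\lesssim\eps\sum_ep\,w_e^\circ=2\eps\bar mH_j^\circ\lesssim nH_j^\circ=o(\bar m\sigma_\circ).
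\]
As $m/\bar m\to1$ in probability, the claim follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sbm}]
Let $\Gamma$ consist of the pairs with positive edge probability, and let $\chi\ge C_K\log n$ be the smallest weight of a cut in the mean network. Make $\{j\}$ a block of its own, increasing $K$ by one if necessary. Constants may now depend on $K$.

Call a pair of distinct blocks \emph{heavy} if the total mean weight between them is at least $\chi/K^2$. Every cut between two unions of blocks contains a heavy pair, so the heavy pairs connect all blocks. The uniform flow across a heavy pair carries the uniform distribution on one block to that on the other, with energy at most $K^2/\chi$. Each vertex has mean weight at least $\chi/K$ towards some block. A unit mass at that vertex can be spread uniformly over this block with energy at most $K/\chi$. Concatenating these flows gives $\eps\lesssim1/\chi$. So (B) holds if $C_K$ is large enough.

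By symmetry, $a_e$ depends only on the blocks of the ends of $e$. For an edge between a heavy pair of blocks this gives $a_e^2\le K^2s^2/\chi$. Any two vertices are joined by a path of at most $K$ such edges. The triangle inequality in $L^2(\P)$ yields $a_*\lesssim s/\sqrt\chi=o(s)$, and Theorem \ref{thm:main} applies.
\end{proof}

\appendix
\section{Auxiliary Results}

The first lemma is a form of an inequality of Marahrens and Otto \cite{MO}. We include a short proof.

\begin{lem}\label{lem:MO}
Let $\zeta$ be a continuous function of finitely many independent variables with values in a compact interval. Let $\osc_g\zeta$ be its oscillation in the $g$-th variable, and put $\Theta=(\sum_g(\osc_g\zeta)^2)^{1/2}$. For $q>2$ and $\eta>0$,
\[
\E|\zeta|^q\le C(q,\eta)(\E\zeta^2)^{q/2}+\eta\,\E\Theta^q .
\]
\end{lem}

\begin{proof}
We may assume $\E|\zeta|^q=1$ and $\eta\,\E\Theta^q<1$. For a function $f$ of one variable, the inequality $\log x\le x-1$ gives
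\[
\Ent(f^2):=\E\Bigl[f^2\log\frac{f^2}{\E f^2}\Bigr]\le\frac{\Var(f^2)}{\E f^2}\le2(\osc f)^2 .
\]
By tensorization of entropy, $\Ent(f^2)\le2\,\E\sum_g(\osc_gf)^2$ for functions of several variables. For $f=|\zeta|^{q/2}$ we have $\sum_g(\osc_gf)^2\le q^2(|\zeta|+\Theta)^q$. So $\E[|\zeta|^q\log|\zeta|^q]$ is bounded in terms of $q$ and $\eta$. Hence there is $R=R(q,\eta)$ with $\E[|\zeta|^q;|\zeta|>R]\le1/2$. It follows that $R^{q-2}\E\zeta^2\ge1/2$, which proves the claim.
\end{proof}

\begin{lem}\label{lem:cramer}
Let $Y_n$ and $Y_n'$ be independent and centred, with $\E Y_n^2+\E(Y_n')^2\le1$ and $\E Y_n^2\ge v>0$. If $Y_n+Y_n'\Rightarrow\mathcal N(0,1)$, then a subsequence of $Y_n$ converges to a normal law of variance at least $v$.
\end{lem}

\begin{proof}
By tightness, a subsequence of $(Y_n,Y_n')$ converges to a pair $(Y,Y')$ of independent variables with standard normal sum. By Cram\'er's decomposition theorem, both are normal, possibly degenerate. Fatou's lemma gives $\Var Y'\le1-v$, and hence $\Var Y\ge v$.
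\end{proof}

\end{document}
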